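\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fin}{~~$\blacksquare$}

\begin{document}

\title{\large\bf Adaptive density estimation for sampled data:\\ sharp thresholds for the randomization of sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract --} We estimate the marginal density of a continuous-time process from $n$ sampled values, under the usual conditions on its bivariate densities and no other condition of dependence. Periodic, jittered and renewal sampling give the same rates for a deterministic bin width. We show that they are nevertheless far from equivalent. For each scheme we determine, up to constants, all the combinations of $L_2$-risks that one estimator can achieve over Besov classes. This gives the least amount of jitter and the least time of observation for which the nonlinear and adaptive rates of the independent case can be attained. Renewal and fully jittered sampling are optimal among all designs independent of the process. For irregular paths they make ordinary cross-validation of histograms and frequency polygons asymptotically optimal, and they improve the minimax rate for densities of bounded variation from $n^{-1/2}$ to $n^{-2/3}$.

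\section{Introduction}

Let $\{X_t,t\in\R\}$ be a stationary process in $\R^d$ with unknown marginal density $f$, observed at $n$ instants spread over a time $T$. We ask how these instants should be chosen when the right amount of smoothing is not known in advance. Since Castellana and Leadbetter \cite{CL}, mean square theory in continuous time has rested on conditions on the joint density of $(X_0,X_u)$. This density must approach $f\otimes f$ fast enough as $u\to\infty$, and it may explode like $u^{-\gamma}$ as $u\to0$. A small $\gamma$ means irregular paths: typically $\gamma=d/2$ for diffusions and $\gamma=d$ for differentiable processes. Minimax rates for a continuous record were studied by Blanke and Bosq \cite{BB}, random sampling by Masry \cite{Masry}, and high frequency sampling by Bosq \cite{Bosq} and Blanke and Pumo \cite{BP}. For pointwise rates in discretely observed diffusions, see Amorino and Gloter \cite{AG1,AG2}.

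Lejeune \cite{Lejeune} proved that histograms and frequency polygons have the same rate of mean integrated squared error (MISE) as with independent and identically distributed (i.i.d.) data, whether the sampling is renewal, jittered or periodic. His bin width depends on the smoothness of $f$. He raised the question of the best sampling strategy, and left the choice of the bin width open. The data-driven methods that we know of need more than bivariate laws. Hart and Vieu \cite{HV} justify cross-validation under strong mixing, and Hall, Lahiri and Truong \cite{HLT} treat functions of Gaussian processes. Comte and Merlev\`ede \cite{CM}, Lerasle \cite{Lerasle} and Asin and Johannes \cite{AJ} select models by coupling whole blocks of observations. For instance, the sharp oracle inequality of \cite{Lerasle} for $\beta$-mixing data requires a polynomial decay of exponent larger than $3$. Blanke \cite{Blanke} obtains adaptive almost sure rates at a point for sampled processes.

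We show that, under bivariate conditions, the choice of the bin width and the choice of the design are one problem. To each design we attach an explicit function $W(h)$, given in (\ref{W}). It bounds the part of the integrated variance at bin width $h$ that is not created by the randomness of the sampling times. Our main result, Theorem \ref{main}, says that the risks that one estimator can achieve over the Besov classes with parameters $(s,p)$ are, up to constants, those that are at least
\begin{equation}\label{profile}
n^{-2s/(2s+d)}+h^{2\sigma}+W(h)
\end{equation}
for some $h$ \emph{common to all the classes}. Here $\sigma\le s$ is the smoothness of the class measured in $L_2$. With periodic sampling, $W(h)$ is the whole variance, and no method improves on a deterministic bin width. With fully random sampling and $\gamma<1$, $W(h)$ is of order $1/T$ for every $h$, and adaptation costs nothing more. Between these cases there is a sharp threshold for the amplitude of the jitter. For $\gamma>1$ the regularity of the paths limits the range of adaptation, even at low frequency. We also prove that ordinary cross-validation satisfies an oracle inequality with leading constant $1+\varepsilon$ and a remainder governed by $W$.

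The phenomenon is reminiscent of the alias-free sampling of Shapiro and Silverman \cite{SS}, although here $f$ is identifiable under every scheme. For the upper bounds we condition on the whole path, so that the design supplies the concentration which the process may lack. For the lower bounds we build processes with a smooth marginal density which occasionally imitate a sample from a rough one. That pairwise independence permits such large fluctuations is familiar from counterexamples to the central limit theorem (Janson \cite{Janson}). Comparing the risks at two distributions is in the spirit of Brown and Low \cite{BL}.

Section \ref{prelim} describes the designs and the assumptions. Section \ref{cv} deals with cross-validation and Section \ref{optimal} with optimal sampling. Section \ref{disc} is a short discussion, and all proofs are in Section \ref{proofs}.

\section{Preliminaries and notations}\label{prelim}

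The process $X$ is measurable, every $X_t$ has density $f$, and for $u>0$ the pair $(X_t,X_{t+u})$ has a density $f_u$ which does not depend on $t$. We put $g_u=f_u-f\otimes f$. Fix $\gamma>0$, a constant $B$, and a nonincreasing function $\kappa\ge0$ with $\kappa(u)=u^{-\gamma}$ on $(0,1]$ and $\int_1^\infty\kappa<\infty$.

\medskip
\noindent\textbf{Assumptions A}
\begin{enumerate}
\item[(i)] $f\le B$;
\item[(ii)] $\int\sup_z|g_u(y,z)|\,\dd y\le B\kappa(u)$ for all $u>0$.
\end{enumerate}
For suitable $B$ and $\kappa$, these follow from conditions $A_0(ii)$ and $A_1'$ of \cite{Lejeune}, where $\gamma$ is written $\gamma_0$. They say nothing about the joint law of three or more values.

\subsection{Sampling schemes}

A \emph{design} is a random vector $(t_1,\dots,t_n)$ independent of $X$, with $n\ge2$. The mean step $\delta>0$ may depend on $n$, and $T=n\delta$.

\medskip
\noindent\textbf{Renewal sampling} -- Starting from $t_0=0$, the increments $t_k-t_{k-1}$ are positive and i.i.d. with mean $\delta$. They have a density, and the renewal density (the sum of its convolution powers) is at most $B/\delta$. Poisson sampling is an example.

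\medskip
\noindent\textbf{Jittered sampling} -- Here $t_k=k\delta+\eta Z_k$, where the $Z_k$ are i.i.d. on $[-1/2,1/2]$ with a density bounded by $B$. The \emph{amplitude} $\eta\in(0,\delta]$ may depend on $n$. We speak of full jitter when $\eta=\delta$.

\medskip
\noindent\textbf{Periodic sampling} -- Here $t_k=k\delta$. This includes high frequency sampling, where $\delta\to0$.

\medskip
We set $\eta=0$ for periodic sampling and $\eta=\delta$ for renewal sampling. For $0<h\le1$ define
\begin{equation}\label{W}
W(h)=\frac{v(1,h)}{T}+\frac{v(\eta,h)}{n\eta},
\qquad
v(x,h)=\int_0^{\min(x,1)}\min\big(h^{-d},u^{-\gamma}\big)\,\dd u .
\end{equation}
When $\eta=0$, the second term of $W$ is its limit $1/(nh^d)$. When $\eta=\delta$, it is at most the first term. The order of $v(1,h)$ is $1$, $\ln(e/h)$ or $h^{-d(1-1/\gamma)}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. The function $W(h)$ is nonincreasing and $h^dW(h)$ is nondecreasing.

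\subsection{Mean integrated squared error}

We write $Y_k=X_{t_k}$, and $\|\cdot\|$ for the norm of $L_2(\R^d)$. An estimator $\hat f$ is any measurable function of the $t_k$ and the $Y_k$ with values in $L_2(\R^d)$, and $\MISE(\hat f)=\E\|\hat f-f\|^2$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d,\gamma,\kappa,B$ and on the function $K$ and the integer $r$ introduced below. They never depend on $n$, $\delta$ or $\eta$.

\section{Histogram and frequency polygon}\label{cv}

\subsection{Definitions}

Let $K\ne0$ be a compactly supported function which is a polynomial on each half-open cube of the grid $\frac12\mathbb Z^d$. Put
\[
K_h(x,y)=h^{-d}K\big(x/h-\lfloor y/h\rfloor\big),\qquad
\hat f_h(x)=\frac1n\sum_{k=1}^nK_h(x,Y_k),
\]
the integer part being taken coordinatewise. The estimator $\hat f_h$ depends only on the counts in bins of width $h$. It is the histogram for $K=\mathbf 1_{[0,1)^d}$, and the frequency polygon for $d=1$ and $K(x)=(1-|x-\frac12|)_+$. Let $A_h$ be the integral operator with kernel $K_h$, and let $b_h=A_hf-f$ be the bias.

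We say that $K$ has order $r$ if $A_h$ preserves polynomials of degree less than $r$. The two examples have orders $1$ and $2$. Any order $r$ is obtained by using, on each bin, the polynomial of degree less than $r$ in each variable whose averages over a block of $r^d$ neighbouring bins are the histogram heights.

Let $n^{-1/d}\le h_0\le1$, and let $\cH\subset(0,1]$ be a nonempty set of integer multiples of $h_0$. Following Rudemo \cite{Rudemo} and Stone \cite{Stone}, let $\hat h$ minimize over $\cH$ the criterion
\[
\CV(h)=\|\hat f_h\|^2-\frac2{n^2}\sum_{k\ne l}K_h(Y_k,Y_l).
\]
This is the criterion for independent data. It uses neither $\gamma$ nor the sampling times.

\subsection{Rates of convergence}

\begin{theorem}\label{oracle}
Under Assumptions A, for each of the three schemes and every $\varepsilon\in(0,1]$,
\[
\MISE\big(\hat f_{\hat h}\big)\le(1+\varepsilon)\,\E\min_{h\in\cH}\|\hat f_h-f\|^2
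+\frac C\varepsilon\Big(W(h_0)+\frac{|\cH|}n\Big).
\]
\end{theorem}

\begin{corollary}\label{constant}
Take $h_0=n^{-1/d}$ and $\cH=\{h_0\lceil(1+1/\ln n)^i\rceil: i\ge0\}\cap(0,1]$. Suppose that Assumptions A hold, that $h^{-2r}\|b_h\|^2\to I_f<\infty$ as $h\to0$, and that $W(h_0)=o(n^{-2r/(2r+d)})$. Then
\[
\limsup_{n\to\infty}n^{\frac{2r}{2r+d}}\,\MISE\big(\hat f_{\hat h}\big)\le\inf_{x>0}\big\{I_fx^{2r}+\|K\|^2x^{-d}\big\}.
\]
\end{corollary}

\begin{remark}
Under the smoothness conditions of \cite{Lejeune}, one has $I_f=\frac1{12}\sum_i\|\partial_if\|^2$ and $\|K\|^2=1$ for the histogram, and $I_f=\frac{49}{2880}\|f''\|^2$ and $\|K\|^2=\frac23$ for the frequency polygon. The bound is thus the constant of the best bin width for i.i.d. data. For $\gamma\le1$, with renewal sampling or full jitter, the condition on $W$ means that $\delta/\delta_n^*\to\infty$, where $\delta_n^*$ is the threshold of \cite{Lejeune}. In particular it holds for every fixed step.
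\end{remark}

\section{Optimal sampling}\label{optimal}

We now show that the remainder $W$ cannot be avoided by any method.

\subsection{Definitions and assumptions}

Fix an integer $r\ge1$, and let $\Delta_z^r$ be the $r$th difference with step $z\in\R^d$. A pair $\theta=(s,p)$ is \emph{admissible} if $1\le p\le2$ and $d(1/p-1/2)<s\le r$. The Besov class $\cB(\theta)$ consists of the densities $f\le B$ supported in $[-1,2]^d$ such that
\[
\|\Delta_z^rf\|_p\le B|z|^s\qquad\text{for }|z|\le1 .
\]
For $d=r=s=p=1$, this is a bound on the total variation. Put
\[
\rho_n(s)=n^{-\frac{2s}{2s+d}},\qquad
\sigma=\sigma(\theta)=\max\Big(s-\frac dp+\frac d2,\ \frac{sp}2\Big).
\]
The first quantity is the minimax rate for i.i.d. data. The second equals $s$ when $p=2$ and is smaller when $p<2$, in which case the smoothing has to vary with the location (see Donoho et al. \cite{DJKP}).

For a given design, let $R_\theta(\hat f)$ be the supremum of $\MISE(\hat f)$ over all processes which satisfy Assumptions A with $f\in\cB(\theta)$. Throughout this section $B$ is larger than a constant depending on $d$ and $r$, and $n\le T^B$.

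\subsection{Rates of convergence}

Let $\Psi_\theta(h)=\rho_n(s)+h^{2\sigma}+W(h)$ be the quantity (\ref{profile}).

\begin{theorem}\label{main}
Consider any of the three sampling schemes.
\begin{enumerate}
\item Let $\Theta$ be a countable set of admissible pairs. For every $h\in[n^{-1/d},1]$ there is an estimator such that
\[
R_\theta(\hat f)\le C_\theta\Psi_\theta(h)\qquad\text{for all }\theta\in\Theta,
\]
where $C_\theta$ does not depend on $n,\delta,\eta,h$. For $p=2$ the bound holds for all $s\in(0,r]$ with the estimator $\hat f_{\hat h}$, where $K$ has order $r$ and $\cH=\{h,2h,4h,\dots\}\cap(0,1]$.
\item Conversely, for every estimator there is $h\in[n^{-1/d},1]$ such that
\[
R_\theta(\hat f)\ge c\,\Psi_\theta(h)\qquad\text{for all admissible }\theta .
\]
\item Part 2 holds, with $\eta=\delta$ in (\ref{W}), for every design whose $n$ points all lie in $[0,2T]$ with probability at least $1/2$.
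\end{enumerate}
\end{theorem}

In particular, the minimax risk over $\cB(\theta)$ has the order of $\min_h\Psi_\theta(h)$. By parts 1 and 3, whatever is achieved by some design and some estimator is also achieved, up to constants, by renewal sampling or full jitter with the same $n$ and $T$.

\begin{remark}
The lower bounds use only strictly stationary processes with a finite range of dependence (of order $T$), for which $X_0$ and $X_u$ are independent when $u\ge1$. These processes also satisfy conditions $A_1$ and $A_1'$ of \cite{Lejeune}, with uniform constants.
\end{remark}

\begin{remark}
Consider densities of bounded variation on the line, so that $\sigma=1/2$, and a fixed step. The minimax rate is $n^{-1/2}$ under periodic sampling, for every $\gamma$. Under renewal sampling or full jitter it is $n^{-2/3}$ if $\gamma\le2$, and $n^{-\gamma/(2\gamma-1)}$ if $\gamma>2$. For $\gamma=1/2$ and a jitter of amplitude $n^{-\alpha}$, it is
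\[
n^{-2/3}\ \text{ if }\alpha\le\tfrac23,\qquad
n^{-1+\alpha/2}\ \text{ if }\tfrac23\le\alpha\le1,\qquad
n^{-1/2}\ \text{ if }\alpha\ge1 .
\]
\end{remark}

\subsubsection{Minimal jitter and minimal time of observation}

For a finite set $\Theta$ of admissible pairs, put
\[
m_n=\min_{\theta\in\Theta}n\rho_n(s),\qquad M_n=\max_{\theta\in\Theta}\rho_n(s)^{-d/(2\sigma)},
\]
and define
\[
(\delta_n^*,\eta_n^*)=
\begin{cases}
\big(m_n^{-1},\ m_n^{-1/\gamma}\big)&\text{if }\gamma<1,\\[2pt]
\big(m_n^{-1}\ln n,\ m_n^{-1}\ln n\big)&\text{if }\gamma=1,\\[2pt]
\big(m_n^{-1}M_n^{1-1/\gamma},\ m_n^{-1}M_n^{1-1/\gamma}\big)&\text{if }\gamma>1.
\end{cases}
\]
We say that the i.i.d. rates are attainable on $\Theta$ if one sequence of estimators satisfies $R_\theta(\hat f_n)=O(\rho_n(s))$ for all $\theta\in\Theta$.

\begin{corollary}\label{threshold}
Let the step be $\delta_n$ and the amplitude be $\eta_n$.
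\begin{enumerate}
\item If $\Theta=\{(s,2)\}$, the i.i.d. rate is attainable if and only if $\delta_n^*=O(\delta_n)$.
\item For every other $\Theta$, the i.i.d. rates are attainable if and only if $\delta_n^*=O(\delta_n)$ and $\eta_n^*=O(\eta_n)$. In particular, they are never attainable by periodic sampling.
\end{enumerate}
In both cases, no design as in part 3 of Theorem \ref{main} attains them unless $n\delta_n^*=O(T)$.
\end{corollary}

\begin{remark}
In case 1, $\delta_n^*$ is the threshold of \cite{Lejeune}, which is therefore necessary for all estimators. This is the only case in which randomization plays no part. For $d=1$ and $\gamma=1/2$, adapting between $(s,2)$ and $(2,2)$, with $s<2$, requires exactly a jitter of order $n^{-2/5}$. For $\gamma>1$, at a fixed step with renewal sampling or full jitter, one can adapt between $(s_1,2)$ and $(s_2,2)$, with $s_1<s_2$, if and only if
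\[
(1-1/\gamma)(2s_2+d)\le2s_1+d .
\]
\end{remark}

\subsubsection{A single process}

The failure of periodic sampling can be seen on one mixing process which does not depend on $n$.

\begin{proposition}\label{single}
Fix $\delta>0$, $\alpha>0$ and $s\in(0,r]$. There is a strictly stationary process satisfying Assumptions A, with a $\mathcal C^\infty$ compactly supported density, pairwise independent values $X_{k\delta}$, and $\beta$-mixing coefficients $O(u^{-\alpha})$, which has the following property. If a sequence of estimators has MISE $O(\rho_n(s))$ uniformly over i.i.d. samples from $\cB(s,2)$, then on $X_\delta,\dots,X_{n\delta}$ it satisfies
\[
\liminf_{n\to\infty}\ \frac{n^{\alpha}\ln n}{\rho_n(s)}\,\MISE(\hat f_n)>0 .
\]
\end{proposition}

The cross-validated frequency polygon meets the hypothesis for arbitrarily small $s$, since the proof of Theorem \ref{oracle} covers i.i.d. data with $W=0$. Given $\varepsilon>0$ and $\gamma\le1$, there is thus a process on which its MISE eventually exceeds $n^{-\varepsilon}$ under periodic sampling, and is $O(n^{-4/5})$ under any fixed jitter.

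\section{Discussion}\label{disc}

Bivariate conditions control the mean of the squared stochastic error. To choose a bin width, one must also know that this error is rarely much larger than its mean, since otherwise it can be mistaken for a feature of $f$. Random sampling times give this guarantee for the part of the error that they create. Theorem \ref{main} shows that no such guarantee exists for the remaining part $W$. Jitter, usually seen as a defect of the recording device, is therefore worth introducing on purpose, and the more irregular the paths, the less of it is needed.

The lower bounds concern the model defined by Assumptions A. If the process is known to mix rapidly as a whole, the methods cited in the introduction adapt under periodic sampling. Randomization removes the need for that knowledge. We do not know whether some deterministic aperiodic design can do the same.

\section{Proofs}\label{proofs}

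We identify a density with the corresponding measure, and write $\mu(\varphi)=\int\varphi\,\dd\mu$. When a width $h$ is given, $M=h^{-d}$.

\subsection{Decomposition of the empirical measure}

Let $\cF_k$ be generated by the whole process $X$ and by $t_1,\dots,t_k$. Let $\nu_k$ be the conditional law of $t_k$ given $t_1,\dots,t_{k-1}$, and let $Q_k$ be its image under $t\mapsto X_t$. Then $Q_k$ is the conditional law of $Y_k$ given $\cF_{k-1}$. Let $D_k$ be the unit mass at $Y_k$ minus $Q_k$. The empirical measure is
\[
\mu_n=f+\zeta+\xi,\qquad \zeta=\frac1n\sum_k(Q_k-f),\qquad \xi=\frac1n\sum_kD_k .
\]
The $D_k$ are martingale differences and each $Y_k$ has density $f$. Hence
\begin{equation}\label{lin}
\E\,\xi(\varphi)^2\le f(\varphi^2)/n\le B\|\varphi\|^2/n .
\end{equation}

Let $V_h$ be the space of square integrable functions which are polynomials, of at most a fixed degree, on each half-open cube of the grid $\frac h2\mathbb Z^d$. We take this degree at least $2r$ and at least that of $K$. The space has an orthonormal basis $(e_a)$, with a bounded number of elements per cube, each supported in its cube and bounded by $CM^{1/2}$. The projection $\Pi_h$ onto $V_h$ has kernel $\Pi_h(x,y)=\sum_ae_a(x)e_a(y)$. It extends to finite signed measures, and $\mu(\varphi)=\langle\Pi_h\mu,\varphi\rangle$ for $\varphi\in V_h$. If $h$ is an integer multiple of $h_0$, then $V_h\subset V_{h_0}$.

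\begin{lemma}\label{energy}
For $0<h\le1$,
\[
\E\|\Pi_h\zeta\|^2\le CW(h),\qquad \frac1{n^2}\sum_k\E\|\Pi_hQ_k\|^2\le C\Big(W(h)+\frac1n\Big).
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\kappa_h(u)=\min(M,\kappa(|u|))$, with $\kappa_h(0)=M$. Since $v(1,h)\ge1$, we have $\int_0^x\kappa_h\le Cv(x,h)$ for all $x>0$. The sum $\sum_a\mathrm{Cov}(e_a(X_t),e_a(X_{t'}))$ is at most $CM$ in absolute value, by the Cauchy--Schwarz inequality. For $t\ne t'$ it equals $\iint\Pi_h\,g_{|t-t'|}$, and $\sup_y\int|\Pi_h(y,z)|\,\dd z\le C$. By A(ii), it is therefore at most $C\kappa_h(t-t')$ in absolute value. As the design is independent of $X$,
\[
\big|\E\langle\Pi_h(Q_k-f),\Pi_h(Q_l-f)\rangle\big|\le CI_{kl},\qquad
I_{kl}=\E\iint\kappa_h(t-t')\,\nu_k(\dd t)\,\nu_l(\dd t').
\]
Since $\|f\|^2\le B$, both assertions follow from $\sum_{k,l}I_{kl}\le Cn^2W(h)$, which we now check.

\emph{Renewal sampling.} For $l\ge k$ we have $I_{kl}=\E\kappa_h(t_{l-k+1}-t_1')$, where $t_1'$ is an independent copy of $t_1$. The bound on the renewal density gives $\sum_{l\ge k}I_{kl}\le(B/\delta)\int_\R\kappa_h\le Cv(1,h)/\delta$.

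\emph{Jittered and periodic sampling.} If $|k-l|\ge2$, then $I_{kl}\le\kappa_h((|k-l|-1)\delta)$. For fixed $k$ these terms sum to at most $Cv(1,h)/\delta$. If $|k-l|\le1$ and $\eta>0$, the difference $t-t'$ has a density bounded by $B/\eta$ on an interval of length $2\eta$. Thus $I_{kl}\le Cv(\eta,h)/\eta$. If $\eta=0$, use $I_{kl}\le M$.\fin

\medskip
Call $L(x,y)$ an \emph{$h$-kernel} if $L=\sum_{a,b}c_{ab}\,e_a\otimes e_b$, where $|c_{ab}|\le C$, and $c_{ab}=0$ when the two cubes are more than $Ch$ apart. Such a kernel satisfies
\begin{equation}\label{bil}
|L|\le CM,\qquad |(\mu\otimes\mu')(L)|\le C\|\Pi_h\mu\|\,\|\Pi_h\mu'\| .
\end{equation}
The next lemma bounds a fourth moment of the sample using only the bivariate laws of the process.

\begin{lemma}\label{quad}
Let $L$ be an $h$-kernel with $1\le M\le n$. Then
\[
(\xi\otimes\xi)(L)=\frac1{n^2}\sum_kL(Y_k,Y_k)-\frac1{n^2}\sum_k(Q_k\otimes Q_k)(L)+U(L),
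\]
where $\E\,U(L)^2\le CM(1+W(h))/n^2$.
\end{lemma}

\noindent\textbf{Proof.} We may suppose $L$ symmetric. Put $S_l=D_1+\dots+D_l$. Expanding $S_n\otimes S_n$ gives
\[
n^2U(L)=2\sum_lD_l(G_l),\qquad G_l(x)=(S_{l-1}-Q_l)(L(x,\cdot)).
\]
Since $G_l$ is $\cF_{l-1}$-measurable, $n^4\E U(L)^2\le4\sum_l\E G_l(Y_l)^2$. The part of $G_l$ coming from $Q_l$ is bounded by $CM$, so it contributes at most $CnM^2\le Cn^2M$.

For the other part, let $E_b$ be the union of the cubes within distance $Ch$ of the cube of $e_b$. Let $N_b$ be the number of observations in $E_b$, and $S_b^*=\max_l|S_l(e_b)|$. Then
\begin{equation}\label{local}
\sum_lS_{l-1}(L(Y_l,\cdot))^2\le CM\sum_b(S_b^*)^2N_b .
\end{equation}
Put $\tilde N_b=\sum_lQ_l(E_b)$. Orthogonality of martingale differences gives $\E(N_b-\tilde N_b)^2\le\E N_b\le\E N_b^2$, so $\E\tilde N_b^2\le4\E N_b^2$. Also $\sum_lD_l(e_b)^2\le CM(N_b+\tilde N_b)$. The Burkholder--Davis--Gundy inequality yields
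\[
\E(S_b^*)^4\le C\,\E\Big(\sum_lD_l(e_b)^2\Big)^2\le CM^2\,\E N_b^2 .
\]
By the Cauchy--Schwarz inequality, the expectation of (\ref{local}) is at most $CM^2\sum_b\E N_b^2$. As $V_h$ contains the indicators of its cubes, $M\sum_bN_b^2\le Cn^2\|\Pi_h\mu_n\|^2$. Finally, Lemma \ref{energy} and the first inequality of (\ref{lin}) give $\E\|\Pi_h\mu_n\|^2\le C(1+W(h)+M/n)$.\fin

\subsection{Cross-validation}

\subsubsection{Proof of Theorem \ref{oracle}}

Write $\ISE(h)=\|\hat f_h-f\|^2$ and $\Lambda_h=\|b_h\|^2+1/(nh^d)$. We use three $h$-kernels: $K_h$, $\Pi_h$, and $\bar K_h(y,y')=\int K_h(x,y)K_h(x,y')\,\dd x$. Let $A_h^*$ be the adjoint of $A_h$, and set
\begin{multline*}
\Gamma=\|\Pi_{h_0}\zeta\|^2+\frac1{n^2}\sum_k\|\Pi_{h_0}Q_k\|^2\\
+\sum_{h\in\cH}\frac{\xi(b_h)^2+\xi(A_h^*b_h)^2+U(K_h)^2+U(\Pi_h)^2+U(\bar K_h)^2}{\Lambda_h}.
\end{multline*}
The operators $A_h$ are uniformly bounded on $L_2$, and $|\cH|\le1/h_0\le n$. So (\ref{lin}) and the two lemmas give
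\begin{equation}\label{Gamma}
\E\,\Gamma\le C\big(W(h_0)+|\cH|/n\big).
\end{equation}
The rest of the argument is deterministic. Let $O_h$ stand for any quantity bounded in absolute value by $C(\sqrt{\Lambda_h\Gamma}+\Gamma)$. Each of the five variables squared in the last sum is $O_h$. By (\ref{bil}) and Lemma \ref{quad}, each of the three kernels satisfies
\begin{equation}\label{diag}
(\xi\otimes\xi)(L)=n^{-2}\sum_kL(Y_k,Y_k)+O_h .
\end{equation}
With $L=\Pi_h$ this gives $\|\Pi_h\xi\|^2\le C(\Lambda_h+\Gamma)$, and then $(\xi\otimes\zeta)(K_h)=O_h$ by (\ref{bil}). With $L=\bar K_h$ it gives
\[
\|b_h+A_h\xi\|^2=\|b_h\|^2+\frac{\|K\|^2}{nh^d}+O_h .
\]
Now $\hat f_h-f=b_h+A_h\xi+A_h\zeta$, and $\|A_h\zeta\|^2\le C\Gamma$ by (\ref{bil}). Therefore
\begin{equation}\label{lowISE}
\Lambda_h\le C\big(\ISE(h)+\Gamma\big).
\end{equation}

By the definition of the criterion,
\[
\CV(h)+\|f\|^2=\ISE(h)-2\zeta(\hat f_h)-2\Big\{\xi(\hat f_h)-\frac1{n^2}\sum_kK_h(Y_k,Y_k)\Big\}.
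\]
We have $\xi(\hat f_h)=\xi(f)+\xi(b_h)+(\xi\otimes\zeta)(K_h)+(\xi\otimes\xi)(K_h)$. By (\ref{diag}), the term in braces is $\xi(f)+O_h$. Since $\hat f_h\in V_{h_0}$, the term $\zeta(\hat f_h)$ differs from $\langle\Pi_{h_0}\zeta,f\rangle$ by at most $\sqrt{\Gamma\,\ISE(h)}$. Using (\ref{lowISE}), we obtain a random variable $Z$, the same for all $h\in\cH$, such that
\[
|\CV(h)-Z-\ISE(h)|\le C\big(\sqrt{\Gamma\,\ISE(h)}+\Gamma\big)\le\frac\varepsilon3\ISE(h)+\frac C\varepsilon\Gamma .
\]
Hence $\ISE(\hat h)\le(1+\varepsilon)\min_h\ISE(h)+C\Gamma/\varepsilon$. Take expectations and apply (\ref{Gamma}).\fin

\subsubsection{Proof of Corollary \ref{constant}}

The variable $A_h\xi$ is centered, and $\E\|A_h\xi\|^2\le\|K\|^2/(nh^d)$. By (\ref{bil}) and Lemma \ref{energy},
\begin{equation}\label{fixed}
\MISE(\hat f_h)^{1/2}\le\Big(\|b_h\|^2+\frac{\|K\|^2}{nh^d}\Big)^{1/2}+CW(h)^{1/2}.
\end{equation}
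For each $x>0$, the set $\cH$ contains a width equivalent to $xn^{-1/(2r+d)}$. Moreover $|\cH|=O(\ln^2n)$. Apply Theorem \ref{oracle}, let $n\to\infty$, and then let $\varepsilon\to0$.\fin

\subsection{Proof of Theorem \ref{main}, part 1}

We use two classical facts.
\begin{enumerate}
\item[(a)] Suppose that an integral operator $A$ preserves polynomials of degree less than $r$, and that its kernel is bounded by $Ch^{-d}$ and vanishes for $|x-y|>Ch$. Then $\|Af-f\|_p\le C\sup_{|z|\le h}\|\Delta_z^rf\|_p$. This is Whitney's inequality summed over cubes (see \cite{DP}).
\item[(b)] For admissible $\theta$ and $0<x\le1$, the class $\cB(\theta)$ contains an $x$-net for the $L_2$ norm with at most $\exp(C_\theta x^{-d/s})$ elements (see \cite{ET}, Section 3.3).
\end{enumerate}
For $p=2$, (a) gives $\|b_{h'}\|\le Ch'^s$ for all $h'\le1$. Apply Theorem \ref{oracle} with $h_0=h$, and (\ref{fixed}) at an element of $\cH$ within a factor $2$ of $\max(h,n^{-1/(2s+d)})$. Since $|\cH|/n\le C\rho_n(r)$, this proves the assertion about $\hat f_{\hat h}$.

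For general $p$, let $P_h$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$ on the grid $h\mathbb Z^d$. For $f\in\cB(\theta)$ we have $|P_hf|\le B'$, where $B'\ge B$ is a constant, and $\|f-P_hf\|_p\le Ch^s$ by (a). Hence $\|f-P_hf\|^2\le Ch^{sp}$. Equivalence of norms on polynomials also gives $\|P_{h/2}f-P_hf\|\le Ch^{s-d/p+d/2}$, which can be summed over the widths $2^{-i}h$. Together these bounds give
\begin{equation}\label{approx}
\|f-P_hf\|\le C_\theta h^\sigma .
\end{equation}

We now use a minimum complexity estimator, an idea of Barron and Cover \cite{BC}. Enumerate $\Theta$ as $\theta_1,\theta_2,\dots$. Take a net $\mathcal N_i$ of $\cB(\theta_i)$ as in (b), with radius $\rho_n(s_i)^{1/2}$. The candidates are the images $g$ under $P_h$ of the elements of these nets, with weights $\pi_g=2^{-i}/|\mathcal N_i|$. Put $x=1/(16B')$, and let $\hat g$ minimize
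\[
\|g\|^2-2\mu_n(g)+\frac{2\ln(1/\pi_g)}{nx}.
\]
The minimum exists because the candidates are uniformly bounded and $\sum_g\pi_g\le1$.

Fix a candidate $g^*$, and put $\varphi_g=g-g^*$ and $\bar Q=f+\zeta$. We have $|xD_k(\varphi_g)|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Successive conditioning therefore shows that
\[
Z=\sum_g\pi_g\exp\big\{nx\,\xi(\varphi_g)-nx^2\bar Q(\varphi_g^2)\big\}
\]
has expectation at most $1$. Since $\ln Z\le Z$, for every $g$,
\[
\xi(\varphi_g)\le x\bar Q(\varphi_g^2)+\frac{\ln(1/\pi_g)+Z}{nx}.
\]
Both $\varphi_g$ and $\varphi_g^2$ belong to $V_h$, so
\[
\zeta(\varphi_g)\le\|\Pi_h\zeta\|\,\|\varphi_g\|,\qquad
\bar Q(\varphi_g^2)\le B\|\varphi_g\|^2+2B'\|\Pi_h\zeta\|\,\|\varphi_g\| .
\]
Compare the criterion at $\hat g$ and at $g^*$, and insert these three inequalities. We get
\[
\|\hat g-f\|^2\le\|g^*-f\|^2+\tfrac18\|\varphi_{\hat g}\|^2+3\|\Pi_h\zeta\|\,\|\varphi_{\hat g}\|+\frac{2\{\ln(1/\pi_{g^*})+Z\}}{nx}.
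\]
The two middle terms sum to at most $\frac12\|\hat g-f\|^2+\frac12\|g^*-f\|^2+18\|\Pi_h\zeta\|^2$. By Lemma \ref{energy},
\[
\MISE(\hat g)\le3\|g^*-f\|^2+C\,\frac{\ln(1/\pi_{g^*})+1}n+CW(h).
\]
For $f\in\cB(\theta_i)$, let $g^*$ be the projection of the nearest point of $\mathcal N_i$. By (b) and (\ref{approx}), the right-hand side is at most $C_{\theta_i}\Psi_{\theta_i}(h)$.\fin

\subsection{Lower bounds}

\subsubsection{Construction of the processes}

\noindent\textbf{Densities and labels} -- Fix a $\mathcal C^\infty$ density $f^0\le1/2$, supported in $[-1,2]^d$ and equal to $1/2$ on $[0,1]^d$. Fix a nonzero $\mathcal C^\infty$ function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $h$ be \emph{dyadic}, that is, one of $1,\frac12,\frac14,\dots$. Cut the unit cube into bins $E_1,\dots,E_M$ of width $h$, and let $E_0$ be its complement. Let $\psi_j$ be $\psi$ transported to $E_j$ with unchanged height, and let $\psi_0=0$. For $w\in[-\frac12,\frac12]^M$ put $w_0=0$ and
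\[
f^w=f^0\Big(1+\sum_jw_j\psi_j\Big).
\]
Then $\|f^w-f^{w'}\|^2=c_\psi|w-w'|^2/M$, where $c_\psi=\|\psi\|^2/4$.

A \emph{$w$-label} is a pair $(J,S)$ with $P(J=j)=f^0(E_j)$, $S=\pm1$ and $\E(S\mid J)=w_J$. Note that $P(J=j)=1/(2M)$ for $j\ge1$ and $P(J=0)=1/2$. To a label we attach the density
\[
q_{J,S}=f^0(1+S\psi_J)\mathbf 1_{E_J}/f^0(E_J).
\]
Its average over a $w$-label is $f^w$.

We shall draw $w$ from a prior of the following form: a given number of coordinates, chosen uniformly, receive independent fair signs and a given common modulus, and the other coordinates vanish. Then $a=|w|^2/M>0$ is not random, $\E w_j=0$, and $\E w_jw_{j'}=a\mathbf 1_{\{j=j'\}}$ for $j,j'\ge1$.

\medskip
\noindent\textbf{Labels in time} -- Suppose that $[0,4T)$ is partitioned into sets called \emph{combs}, each a union of $N\ge2$ half-open intervals of the same length $\ell\le1$. Choose $\tau_0\in\{\ell,\ell/2,\ell/4,\dots\}$ with $M\tau_0^\gamma\le1$. We label a comb in one of two ways.
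\begin{itemize}
\item[--] A \emph{$w$-comb} is cut into slots of length $\tau_0$, which receive i.i.d. $w$-labels.
\item[--] For a \emph{balanced comb}, draw $\vartheta$ with $P(\vartheta>u)=\min(1,u^{-\gamma}/M)$. Let $\tau$ be the largest of $\ell,\ell/2,\dots$ not exceeding $\vartheta$. Cut the comb into $N\ell/\tau$ slots of length $\tau$, and give them i.i.d. indices $J$ with the law above. For each $j$, pair the slots of index $j$ uniformly at random, leaving one out if their number is odd. The two slots of a pair receive opposite signs. Apart from this constraint, the signs are fair and independent.
\end{itemize}
In a balanced comb, condition on $\tau$ and on two given slots having the same index $j\ge1$. The number of slots with this index then has mean at most $2+N\ell/(M\tau)$. Given that number, the two slots are paired with probability at least its inverse. By Jensen's inequality, their signs have correlation $-b(\tau)$ with $b(\tau)\ge\frac13\min(1,M\tau/(N\ell))$. This correlation depends neither on $j$ nor on the two slots. Put $b=\E\,b(\tau)$. Since $\tau\ge\frac12\min(\vartheta,\ell)$,
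\begin{equation}\label{b}
b\ge\frac M{6N\ell}\,\E\min\Big(\vartheta,\ell,\frac{N\ell}M\Big)=\frac{v\big(\ell\min(1,N/M),h\big)}{6N\ell}.
\end{equation}
A \emph{mixed comb} is, with probability $\varpi=b/(a+b)$, a $w$-comb with $w$ drawn from the prior. Otherwise it is a balanced comb. Different combs are labelled independently.

\medskip
\noindent\textbf{From labels to values} -- Independently of the labels, let $\chi_t$ be an infinite sequence of fair bits. The $i$th bit, $i\ge1$, is drawn afresh on each interval of a grid of mesh $\tau_02^{-i/\gamma}$. Two instants at distance $u$ can share the $i$th bit only if $2^i<(\tau_0/u)^\gamma$. So the law of $(\chi_t,\chi_{t+u})$ is at most $\max(1,(\tau_0/u)^\gamma)$ times the product of its marginals. For each label, fix a Borel map which sends a sequence of fair bits to a variable with density $q_{J,S}$. At time $t$, apply to $\chi_t$ the map of the current label. We call the resulting process on $[0,4T)$ a \emph{leaf}.

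\medskip
\noindent\textbf{Stationarity} -- We use the dead leaves model of Matheron \cite{Matheron}. At each point $(x,z)$ of a unit Poisson process on $\R\times(0,\infty)$, place an independent leaf on $[x,x+4T)$, at depth $z$. Let $X_t$ be the value of the least deep leaf covering $t$. This process is measurable, strictly stationary and $4T$-dependent. We write $P^w$ for its law when all combs are $w$-combs with a fixed $w$, and $P^*$ when all combs are mixed.

\begin{lemma}\label{member}
The marginal density is $f^w$ under $P^w$ and $f^0$ under $P^*$. In both cases $g_u=0$ for $u\ge\ell$, and $|g_u|\le12u^{-\gamma}f^0\otimes f^0$ for $u<\ell$. In particular, Assumptions A hold.
\end{lemma}

\noindent\textbf{Proof.} At every instant the label is a $w$-label under $P^w$ and a $0$-label under $P^*$, which gives the marginals. Distinct leaves are independent, so it is enough to consider two instants at distance $u$ in one leaf.

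Let $u\ge\ell$. The instants share neither a slot nor a bit. Their values are independent, except possibly if they lie in the same mixed comb. In that case their joint density is
\[
(f^0\otimes f^0)\Big(1+\{\varpi a-(1-\varpi)b\}\sum_j\psi_j\otimes\psi_j\Big),
\]
which is $f^0\otimes f^0$ by the choice of $\varpi$.

Let $u<\ell$. The average of $q_{J,S}\otimes q_{J',S'}$ is at most $4f^0\otimes f^0$ for distinct slots, because $J$ and $J'$ are then independent. For a common slot it is at most $8Mf^0\otimes f^0$. If $u\ge\tau_0$, the bits are independent and a common slot has probability at most $P(\vartheta>u)\le u^{-\gamma}/M$. The joint density is then at most $(4+8u^{-\gamma})f^0\otimes f^0$. If $u<\tau_0$, it is at most $8M(\tau_0/u)^\gamma f^0\otimes f^0\le8u^{-\gamma}f^0\otimes f^0$. Thus the joint density and the product of the marginals both lie between $0$ and $12u^{-\gamma}f^0\otimes f^0$.\fin

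\medskip
Let $G$ be the event that all $n$ observations come from one comb of one leaf. It depends only on the design and the Poisson points. Given these, on $G$, the law of the sample under $P^*$ is at least $\varpi$ times the prior average of its laws under $P^w$. Since $\|\hat f-f^0\|^2\ge\frac12c_\psi a-\|\hat f-f^w\|^2$, every estimator satisfies
\begin{equation}\label{key}
\E^*\|\hat f-f^0\|^2\ge\frac b{a+b}\Big\{\frac{c_\psi a}2P(G)-\max_w\E^w\|\hat f-f^w\|^2\Big\},
\end{equation}
where the maximum is over the support of the prior.

\subsubsection{Choice of the combs}

\begin{lemma}\label{combs}
There is $c_1>0$ with the following property. Let $h\ge n^{-1/d}$ be dyadic, and let $W'$ be either of the two terms of $W(h)$. For each design in parts 2 and 3 of Theorem \ref{main}, the construction can be carried out at a dyadic width $h'\ge h$ in such a way that $P(G)\ge1/6$ and $b\ge c_1\min(1,W')$.
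\end{lemma}

\noindent\textbf{Proof.} Among the leaves which meet $[0,2T]$, the least deep has a left endpoint $x$ uniform on $(-4T,2T]$. With probability $1/3$ it covers $[0,2T]$, and then $-x$ is uniform on $[0,2T)$.

\emph{First term.} Take a single comb, with $N=\lceil4T\rceil$ and $\ell=4T/N\ge1/2$. All the designs lie in $[0,2T]$ with probability at least $1/2$; for renewal sampling this is Markov's inequality. So $P(G)\ge1/6$. At width $h'$, (\ref{b}) and the concavity of $v(\cdot,h')$ give
\[
b\ge\frac{v\big(\min(1,Th'^d),h'\big)}{48T}.
\]
If $\gamma>1$, take $h'=h$. The numerator is at least $\min(T,M^{1-1/\gamma})$, while $v(1,h)\le CM^{1-1/\gamma}$. If $\gamma\le1$, let $h'$ be the smallest dyadic width with $h'\ge h$ and $Th'^d\ge1$. The numerator is then $v(1,h')$, which is at least $c\,v(1,h)$. For $\gamma<1$ this holds because $1\le v(1,\cdot)\le1/(1-\gamma)$. For $\gamma=1$ it holds because $v(1,h)=1+\ln M$ and $M\le n\le T^B$.

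\emph{Second term.} If $\eta>\delta/2$, this term is at most twice the first, and the same comb serves. Otherwise the design is jittered or periodic, and we take $h'=h$. Put $\eta'=\eta$ if $\eta>0$, and $\eta'=\min(\delta/2,M^{-1/\gamma})$ if $\eta=0$. In both cases $W'=v(\eta',h)/(n\eta')$. Let $q=\lfloor\delta/(2\eta')\rfloor$ and $\lambda=\delta/q\in[2\eta',4\eta']$. Cut $[0,4T)$ into $4nq$ intervals of length $\lambda$, and group them into $q$ combs according to their rank modulo $q$. Cut each interval into $\lceil\lambda\rceil$ equal parts. Then
\[
N=4n\lceil\lambda\rceil\ge M,\qquad N\ell\le16n\eta',\qquad \ell\ge\tfrac12\min(\eta',1),
\]
and (\ref{b}) gives $b\ge W'/192$. If $-x$ is at distance more than $\eta/2$ from $\lambda\mathbb Z$, all the points $t_k-x$ fall in the same comb. Since $2T$ is a multiple of $\lambda$ and $\lambda\ge2\eta$, this has conditional probability at least $1/2$. Hence $P(G)\ge1/6$.\fin

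\subsubsection{Proof of Theorem \ref{main}, parts 2 and 3}

Fix an estimator and write $R_\theta=R_\theta(\hat f)$. Let $R^0$ be its largest MISE over the processes satisfying Assumptions A with marginal density $f^0$.

If $w$ has $k$ nonzero coordinates, all of modulus $y$, then
\[
\|\Delta_z^r(f^w-f^0)\|_p\le Cy(k/M)^{1/p}\min(1,|z|/h)^r .
\]
As $B$ is large, we can thus fix $c_0\le\min(\frac12,\sqrt{c_1})$, independent of $\theta$, such that
\begin{equation}\label{inclass}
y\le c_0\ \text{ and }\ y(k/M)^{1/p}\le2c_0h^s\quad\Longrightarrow\quad f^w\in\cB(\theta).
\end{equation}
In particular $f^0\in\cB(\theta)$, and $R^0\le R_\theta$.

\medskip
\emph{Step 1: $R_\theta\ge c\rho_n(s)$.} Take $h$ dyadic with $h\le n^{-1/(2s+d)}<2h$, any partition into combs, and $w\in\{\pm c_0h^s\}^M$. Under $P^w$ the data are a function of $n$ i.i.d. $w$-labels and of independent variables whose law does not involve $w$. If $w$ and $w'$ differ in one sign, the Kullback divergence between the two laws of the labels is at most $2nc_0^2h^{2s}/M\le1/2$. Assouad's lemma (\cite{Tsybakov}, Theorem 2.12) then shows that, for some $w$, any estimator of the signs makes at least $cM$ errors on average. Apply this to the signs of $\langle\hat f-f^0,\psi_j\rangle$. Each error contributes at least $c_\psi c_0^2h^{2s}/M$ to the loss, so $R_\theta\ge ch^{2s}$.

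\medskip
\emph{Step 2: there are $c_2,c_3>0$ such that, for every dyadic $h\ge n^{-1/d}$ and every $\theta$,}
\begin{equation}\label{dich}
R_\theta<c_2h^{2\sigma}\quad\Longrightarrow\quad R^0\ge c_3W(h).
\end{equation}
Take $c_2=c_\psi c_0^2/48$. Let $W'$ be the larger term of $W(h)$, and choose $h'$ and the combs by Lemma \ref{combs}. Use the prior with $k=\lceil h'^{\,sp-d}\rceil$ nonzero coordinates of modulus $y=c_0\min(1,h'^{\,s-d/p})$. If $s\ge d/p$, then $k=1$ and $2\sigma=2s-2d/p+d$. If $s<d/p$, then $h'^{\,sp}\le kh'^d\le2h'^{\,sp}$ and $2\sigma=sp$. In both cases (\ref{inclass}) applies at width $h'$, and
\[
c_0^2h^{2\sigma}\le c_0^2h'^{\,2\sigma}\le a\le c_0^2 .
\]
The hypothesis of (\ref{dich}) gives $R_\theta<c_\psi a/48$. By Lemma \ref{member} and (\ref{key}),
\[
R^0\ge\frac{c_\psi ab}{a+b}\Big(\frac1{12}-\frac1{48}\Big)\ge\frac{c_\psi}{32}\min(a,b).
\]
But $R^0\le R_\theta<c_\psi a/48$, so necessarily $b<a\le c_1$. Lemma \ref{combs} then forces $W'<1$ and $b\ge c_1W'\ge c_1W(h)/2$. This proves (\ref{dich}).

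\medskip
\emph{Step 3: choice of $h$.} Let $h$ be the smallest dyadic width in $[n^{-1/d},1]$ such that $R^0\ge c_3W(h)$. It does not depend on $\theta$. If there is none, (\ref{dich}) at width $1$ gives $R_\theta\ge c_2$ for all $\theta$, and we take $h=1$, for which $\Psi_\theta(1)\le4$.

Otherwise $R_\theta\ge R^0\ge c_3W(h)$. If $h/2\ge n^{-1/d}$, then (\ref{dich}) at width $h/2$ gives $R_\theta\ge c_24^{-r}h^{2\sigma}$. If $h/2<n^{-1/d}$, then $h^{2\sigma}\le4^r\rho_n(s)$, because admissibility implies
\begin{equation}\label{sigma}
\sigma\ge\frac{sp}2\ge\frac{sd}{2s+d}.
\end{equation}
Together with Step 1, this gives $R_\theta\ge c\Psi_\theta(h)$ in all cases.\fin

\subsubsection{Proof of Corollary \ref{threshold}}

Put $h_n=M_n^{-1/d}$. By (\ref{sigma}), $h_n\ge n^{-1/d}$. We claim that the i.i.d. rates are attainable if and only if $W(h_n)=O(m_n/n)$. Sufficiency is part 1 of Theorem \ref{main}. Conversely, if they are attained, part 2 gives widths $h$ with $h=O(h_n)$ and $W(h)=O(m_n/n)$. The monotonicity of $W(h)$ and $h^dW(h)$ then yields $W(h_n)=O(W(h))$. The condition splits into
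\[
v(1,h_n)/\delta_n=O(m_n)\qquad\text{and}\qquad v(\eta_n,h_n)/\eta_n=O(m_n).
\]
The first is $\delta_n^*=O(\delta_n)$. By part 3 of the theorem, it is necessary for general designs too.

If $\Theta=\{(s,2)\}$, then $M_n=m_n$ and the second condition always holds. Otherwise $M_n/m_n$ is a positive power of $n$. For $\eta\le M_n^{-1/\gamma}$ we have $v(\eta,h_n)/\eta=M_n$, which is too large. For larger $\eta$, put $\bar\eta=\min(\eta,1)$. The order of $v(\eta,h_n)$ is $\bar\eta^{1-\gamma}$, $1+\ln(M_n\bar\eta)$ or $M_n^{1-1/\gamma}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. When $\gamma=1$, the condition forces $1/\eta_n=O(m_n)$, so the logarithm has the order of $\ln n$. In each case the second condition is equivalent to $\eta_n^*=O(\eta_n)$.\fin

\subsubsection{Proof of Proposition \ref{single}}

Here the constants may depend on $\delta,\alpha,s$. For $i\ge i_0$, with $i_0$ large, put $n_i=2^i$ and $T_i=n_i\delta$. Choose a dyadic $h_i$ such that $h_i^{-d}$ has the order of $n_i^{d/(2s+d)}/i$. A leaf of type $i$ has length $4T_i$ and mixed combs. The combs are those of the second part of Lemma \ref{combs} with $\eta=0$, and the prior is that of Step 2 with $\theta=(s,2)$. Thus $\ell\le\min(\delta,1)$, and
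\[
a_i\ge c\,i^{2s/d}\rho_{n_i}(s),\qquad b_i\ge c\,\rho_{n_i}(s)/i .
\]

Start from the process $P^*$ built with leaves of type $i_0$. On top of it, for each $i$, place leaves of type $i$ according to an independent Poisson process on $\R$ of rate $2^{-i\alpha}/(4T_i)$. A bounded interval meets finitely many of the added leaves. Where they overlap, use the highest type, and within that type the leftmost leaf. The resulting process is stationary with marginal density $f^0$. The proof of Lemma \ref{member} gives Assumptions A, and the independence of $X_0$ and $X_u$ for $u\ge\min(\delta,1)$.

The probability that an added leaf meets both $(-\infty,0]$ and $[u,\infty)$ is at most $\sum_{i:4T_i>u}2^{-i\alpha}=O(u^{-\alpha})$. If such leaves are deleted and $u>4T_{i_0}$, the restrictions of the process to these two half-lines become independent. The $\beta$-mixing coefficient is therefore at most three times this probability.

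Let $n_i/2<n\le n_i$. With probability at least $c2^{-i\alpha}$, exactly one added leaf of type at least $i$ meets $[0,2T_i]$, and this leaf has type $i$ and covers the interval. The instants $\delta,\dots,n\delta$ then lie in one comb, and no two of them share a slot or a bit. With conditional probability $b_i/(a_i+b_i)$, the sample is i.i.d. from $f^w$, with $w$ drawn from the prior. On such a sample the MISE with respect to $f^w$ is $O(\rho_n(s))=o(a_i)$. As in (\ref{key}), for large $n$,
\[
\MISE(\hat f_n)\ge c\,2^{-i\alpha}\frac{a_ib_i}{a_i+b_i}\ge c\,\frac{n^{-\alpha}\rho_n(s)}{\ln n}.\qquad\blacksquare
\]

\begin{thebibliography}{99}\small
\bibitem{AG1} C. Amorino and A. Gloter. Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.
\bibitem{AG2} C. Amorino and A. Gloter. Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime. arXiv:2208.03253.
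\bibitem{AJ} N. Asin and J. Johannes. Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{Blanke} D. Blanke. Estimation adaptative de la densit\'e avec donn\'ees \'echantillonn\'ees. \emph{C. R. Math. Acad. Sci. Paris} 337, 2003.
\bibitem{BB} D. Blanke and D. Bosq. A family of minimax rates for density estimators in continuous time. \emph{Stochastic Anal. Appl.} 18, 2000.
\bibitem{BP} D. Blanke and B. Pumo. Optimal sampling for density estimation in continuous time. \emph{J. Time Ser. Anal.} 24, 2003.
\bibitem{Bosq} D. Bosq. Parametric rates of nonparametric estimators and predictors for continuous time processes. \emph{Ann. Statist.} 25, 1997.
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
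\bibitem{CL} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21, 1986.
\bibitem{CM} F. Comte and F. Merlev\`ede. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. \emph{ESAIM Probab. Stat.} 6, 2002.
\bibitem{DP} R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305, 1988.
\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 1996.
\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem{HLT} P. Hall, S. N. Lahiri and Y. K. Truong. On bandwidth choice for density estimation with dependent data. \emph{Ann. Statist.} 23, 1995.
\bibitem{HV} J. D. Hart and P. Vieu. Data-driven bandwidth choice for density estimation based on dependent data. \emph{Ann. Statist.} 18, 1990.
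\bibitem{Janson} S. Janson. Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 1988.
\bibitem{Lejeune} F.-X. Lejeune. Piecewise linear density estimation for sampled data. arXiv:0709.4543.
\bibitem{Lerasle} M. Lerasle. Optimal model selection for density estimation of stationary data under various mixing conditions. \emph{Ann. Statist.} 39, 2011.
\bibitem{Masry} E. Masry. Probability density estimation from sampled data. \emph{IEEE Trans. Inform. Theory} 29, 1983.
\bibitem{Matheron} G. Matheron. Sch\'ema bool\'een s\'equentiel de partition al\'eatoire. Technical report, \'Ecole des Mines de Paris, 1968.
\bibitem{Rudemo} M. Rudemo. Empirical choice of histograms and kernel density estimators. \emph{Scand. J. Statist.} 9, 1982.
\bibitem{SS} H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
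\bibitem{Stone} C. J. Stone. An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1984.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
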